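\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mach}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\rt}{root}

\title{The Synthesis Problem for Neural-Network Control Systems with $\omega$-Regular Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Synthesis Problem for Neural-Network Control Systems}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
A plant is $\omega$-regular if an automaton over infinite words recognizes its dynamics.
For such plants, one can decide whether a given ReLU network keeps a polytope invariant, and also whether any controller at all does so.
The synthesis problem asks whether some ReLU network does so.
We show that this problem is undecidable, even for Lipschitz plants with one control input that come with a safe Lipschitz controller.
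One state variable suffices, and two suffice if the control input enters additively.
We also show that the problem is decidable for one state variable and one control input if the plant is monotone and continuous in that input.
\end{abstract}

\section{Introduction}

Controllers for physical plants are increasingly obtained by machine learning.
In a \emph{neural-network control system} (NNCS), a deep neural network (DNN) reads the state of the plant and chooses the next control input.
A common way to prove such a system safe is to exhibit a set~$S$ of harmless states that the control loop never leaves.
If the proof fails, one trains again, perhaps with a larger network.
It would be useful to know beforehand whether this search can succeed.

Schilling and Zimmermann~\cite{SZ24} proved that reachability for NNCS is undecidable.
They also introduced \emph{$\omega$-regular plants}, whose graphs are recognized by B\"uchi automata, and showed that reachability is semi-decidable for them.
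For these plants, automata decide whether a \emph{given DNN} keeps a polytope~$S$ invariant.
They also decide whether \emph{some function} does.
In this paper, we study the question in between: does \emph{some DNN} keep $S$ invariant?
The undecidability of reachability has no bearing on it, since invariance concerns a single iteration of the loop.

In Section~\ref{sec:undec}, we show that the question is nevertheless undecidable, already for one state variable and one control input.
Intuitively, an unknown weight provides a multiplication, which automata lack.
A line of slope~$\theta$ through the origin contains the point $(1+\theta,\theta+\theta^2)$.
If the nonzero digits of~$\theta$ are sparse, then each of them can be recovered from $\theta^2$ at twice its position.
An automaton reading $\theta+\theta^2$ can thus compare distant digits of~$\theta$ and check that they describe a computation.
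With two state variables, we obtain undecidability even for plants of the form $f(x)+ub$.
Both results also hold for networks with real weights.

In Section~\ref{sec:dec}, we give a decision procedure for scalar plants that are monotone in the control input.
By the two negative results, neither the restriction on the dimension nor monotonicity can be dropped.

\subsection{Related work}

Undecidability results for NNCS typically concern a given controller and unbounded time.
Besides~\cite{SZ24}, examples are stability with linear plants~\cite{Korda21} and reachability for iterated networks of width four~\cite{BCW26}.
S\"alzer et al.\ translated DNNs to B\"uchi automata~\cite{SABL22}, which makes the verification of one iteration decidable.

Searching for weights is $\exists\R$-complete in training on finite data~\cite{AKM21} and in verification under parameter uncertainty~\cite{Wurm26}.
Similarly, for the multi-mode linear plants of~\cite{SZ24} and a fixed architecture, the existence of safe real weights is a sentence over the real field and hence decidable.
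We show that this fails for $\omega$-regular plants, even with a single weight.

The closest positive results concern definability.
Muchnik showed that one can decide whether an automatic set of integer vectors is Presburger-definable~\cite{Muchnik03}.
B\`es and Choffrut showed that one can decide whether an $\omega$-regular set of real vectors is definable by linear constraints~\cite{BC22}.
This covers the case where every state has exactly one safe control input.
Our problem asks instead whether an $\omega$-regular relation \emph{contains} a continuous piecewise-affine function, and we are not aware of earlier work on it.
Existence problems for continuous maps can be undecidable for topological reasons~\cite{CKMVW14}, but all our hard plants have a safe Lipschitz controller.

Endrullis et al.\ showed that it is undecidable whether an automaton accepts a pair of integers whose quotient is a power of the base~\cite{ESS17}.
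Intersection problems are undecidable for self-affine sets~\cite{Dube93,JK14}, but they are decidable for $\omega$-regular sets.
Our encoding borrows two classical ideas: squaring a series modulo~$2$ doubles its exponents, as in Christol's theorem~\cite{Christol79}, and successor and doubling suffice to express computations~\cite{Robinson58}.
We extend Lipschitz functions by McShane's formula~\cite{McShane34}, and our decision procedure uses Leroux's theorem on convex hulls~\cite{Leroux08}.

\section{Preliminaries}

We use the maximum norm, and $\dist$ is the induced distance from a point to a set.

\begin{definition}[Deep neural network]
A \emph{DNN} is a composition of affine maps with rational coefficients and of maps applying $\relu(y)=\max\{y,0\}$ to some coordinates.
A \emph{real DNN} may have real coefficients.
\end{definition}

A real DNN is continuous and piecewise affine, with finitely many polyhedral pieces.
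Conversely, every such function of one variable is an affine function plus a linear combination of terms $\relu(x-t_i)$.

As in~\cite{SABL22,SZ24}, a vector of reals is encoded by an infinite word that lists binary expansions of its components in parallel, with signs and binary points aligned.

\begin{definition}[$\omega$-regular set]
A set $X\subseteq\R^n$ is \emph{$\omega$-regular} if some B\"uchi automaton accepts exactly the encodings of its elements.
A function is $\omega$-regular if its graph is.
\end{definition}

\begin{proposition}\label{prop:closure}
The following statements hold effectively.
\begin{enumerate}
\item Sets that are first-order definable from $+$, $<$, rational constants, and $\omega$-regular sets are $\omega$-regular. Sentences of this kind are decidable.
\item The vectors encoded by an $\omega$-regular language form an $\omega$-regular set. If this set is nonempty, then it contains a rational vector.
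\item If $X$ is $\omega$-regular, then so is $\widehat X=\bigcup_{k\in\Z}2^kX$.
\end{enumerate}
\end{proposition}

The first two items are standard~\cite{BRW98}; the rational vector comes from an ultimately periodic word.
For the third, an automaton guesses additional leading zeros and another position of the binary point.
Note that closures, distances, suprema, and infima are first-order definable.

\begin{definition}[Safe controller]
Let $P\colon\R^{d+c}\to\R^d$ be a plant and $S\subseteq\R^d$.
A controller $\kappa\colon\R^d\to\R^c$ is \emph{safe} if $P(x,\kappa(x))\in S$ for all $x\in S$.
\end{definition}

\begin{problem}[Synthesis problem for NNCS]
Given an automaton for an $\omega$-regular plant~$P$ and a bounded rational polyhedron~$S$, is there a safe DNN?
\end{problem}

By Proposition~\ref{prop:closure}, safety of a given DNN is decidable, so the synthesis problem is semi-decidable.
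The existence of an arbitrary safe controller is expressed by the decidable sentence $\forall x\in S\ \exists u\colon P(x,u)\in S$.
From now on, $c=1$.

\section{Undecidability}\label{sec:undec}

This section gives two reductions from the halting problem.
Both use a pair of compact $\omega$-regular sets in the plane such that the lines through the origin meeting both sets describe the runs of a machine.

\medskip

Let $\mach$ be a nondeterministic Turing machine with a one-sided tape.
It starts on the blank tape in a non-accepting state, and accepting configurations have no successor.
A run is \emph{good} if it is infinite or ends in an accepting configuration.
We write the $i$-th configuration of a run ($i\ge1$) as a word $\gamma_0\cdots\gamma_{i-1}$ over an alphabet~$\Gamma$.
A letter records a tape symbol, the state if the head is present, and a \emph{tag} from $\{1,2,3\}$.
Tags are chosen freely in every configuration and are ignored by the successor relation.
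Only the second reduction uses them.

\paragraph{Digits.}
Identify the elements of $\Gamma\cup\{\#\}$, called \emph{symbols}, with the numbers $32^1,\dots,32^r$, and let
\[
D=32^{2r+1},\qquad \beta=32D^2,\qquad \eta=\frac{2D}{\beta}=\frac1{16D}.
\]
A \emph{digit} is an integer in $[0,D)$.
For sequences $v=(v_n)_{n\ge1}$ and $v'$, we write
\[
[v]=\sum_{n\ge1}v_n\beta^{-n},\qquad (v*v')_n=\sum_{p+q=n}v_pv'_q ,
\]
so that $[v*v']=[v][v']$.
The sequence $v^\circ$ is obtained from $v$ by setting all even positions to zero.
Digit sequences have values in $[0,\eta]$.
If two of them agree on the first $n$ positions, then their values differ by at most $\eta\beta^{-n}$.

We need two operations on a digit $a=\sum_ja_j32^j$, written in base~$32$.
If exactly one $a_j$ is odd, and $32^j=\sigma^2$ for this $j$ and a symbol~$\sigma$, then $\rt(a)=\sigma$.
Otherwise, $\rt(a)=0$.
Further, let $\partial a=\sum_jja_j32^j\le D^2$.
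We apply $\partial$ to sequences position by position.

\paragraph{Tableaux.}
View the integers $m\ge1$ as the \emph{nodes} of a binary tree, where $m$ has the children $2m$ and $2m+1$.
Row~$i$ consists of the nodes $2^i,\dots,2^{i+1}-1$.
A sequence~$h$ that vanishes at all even positions stores the content of node~$m$ at position $2m-1$.
We call $h$ \emph{sparse} if every node holds a symbol or~$0$, and symbols occur only at nodes with at most two ones in their binary expansion.

A \emph{tableau} is the sparse sequence obtained from a good run, with any choice of tags, as follows.
Node~$1$ holds~$\#$.
If the run has an $i$-th configuration $\gamma_0\cdots\gamma_{i-1}$, then node $2^i$ holds $\#$ and node $2^i+2^{i-1-j}$ holds~$\gamma_j$.
All other nodes hold~$0$.
Thus, the left child of a tape cell is the same cell one step later.

Let $\Theta=\{[h]\mid h\text{ is a tableau}\}$.
The value $[h]$ is rational if and only if the run is finite, because otherwise $h$ has infinitely many nonzero digits with unbounded gaps between them.

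\begin{lemma}\label{lem:square}
Let $h$ be sparse.
Then $h*h$ is a digit sequence vanishing at all odd positions, $\rt((h*h)_{2p})=h_p$ for all $p$, and $\partial(h*h)=2\,(h*\partial h)$.
\end{lemma}

\begin{proof}
A node holding a symbol is a sum of two powers of two, if we allow equal summands and the power $2^{-1}$.
A number~$t$ is a sum of four powers of two in at most four ways, up to order.
Indeed, the largest summand lies in $[t/4,t)$, which leaves two choices, and the same argument leaves at most two choices for the second summand and one for the third.
Hence, at most $4\binom42=24$ ordered pairs of nodes holding symbols have the sum~$t$.

So $(h*h)_n$ is a sum of at most $24$ products of two symbols, and there are no carries in base~$32$.
Its coefficient of $32^j$ counts the pairs $(p,q)$ with $p+q=n$ and $h_ph_q=32^j$.
The pairs with $p\ne q$ come in twos, which gives the claim on $\rt$.
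The last claim follows from $\partial(\sigma\sigma')=\sigma\,\partial\sigma'+\sigma'\,\partial\sigma$ for symbols $\sigma,\sigma'$. \qed
\end{proof}

\paragraph{The automaton.}
For a digit sequence $w$ and $m\ge1$, consider the triple
\[
\tau_m=(\rt(w_{4m-2});\ w_{4m-1},\ w_{4m+1}).
\]
If $w=h+h*h$ for a sparse $h$, then $\tau_m$ lists the contents of node~$m$ and its two children, by Lemma~\ref{lem:square}.
Delete all triples $(0;0,0)$ from $\tau_1\tau_2\cdots$, and cut the rest into \emph{blocks}, starting a new block at each triple with first entry~$\#$.
Let $W$ be the set of digit sequences~$w$ with the following properties, where $\gamma,\gamma'$ range over~$\Gamma$.
\begin{enumerate}
\item[(W1)] We have $w_1=\#$ and $\tau_1=(\#;\#,\gamma)$ for an initial configuration~$\gamma$. Every triple has one of the forms $(\#;\#,\gamma)$, $(\gamma;\gamma',0)$, or $(\,\cdot\,;0,0)$.
\item[(W2)] Every block that is neither the first nor the last one has the form
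\[
(\#;\#,\gamma'_i)(\gamma_{i-1};\gamma'_{i-1},0)\cdots(\gamma_0;\gamma'_0,0),
\]
where $\gamma'_0\cdots\gamma'_i$ is a successor configuration of $\gamma_0\cdots\gamma_{i-1}$.
\item[(W3)] Suppose a block is not the last one. If an accepting state occurs in its second or third entries, then all triples after the block have the form $(\,\cdot\,;0,0)$. Otherwise, the next block starts with some $(\#;\#,\gamma)$.
\end{enumerate}
A finite automaton detects every violation on a finite prefix, so $W$ is $\omega$-regular and compact.
It is nonempty, since all digits after the fifth may be zero.

For sparse $h$, we have $h+h*h\in W$ if and only if $h$ is a tableau.
Tableaux satisfy the conditions by construction.
Conversely, (W1) fixes rows $0$ and~$1$.
Suppose that the rows up to~$i$ describe a run.
If its last configuration is accepting, then all later rows are empty by (W3).
Otherwise, row~$i+1$ starts with~$\#$ by (W3).
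Then the block of row~$i$ is not the last one, and (W2) extends the run.

Finally, let $V$ be the set of digit sequences vanishing at all even positions, and define
\[
A=\{(1+[w^\circ],\,[w])\mid w\in W\},\qquad B=\{(1,\,[s])\mid s\in V\}.
\]
These sets are nonempty and compact.
They are $\omega$-regular because $\beta$ is a power of two, and their automata can be computed from~$\mach$.
The automaton for $W$ does not check that the even positions of $w$ carry the square of the odd ones.
The next lemma shows that collinearity with a point of~$B$ enforces this.

\begin{lemma}\label{lem:digits}
Let $w\in W$, $h=w^\circ$, $s\in V$, and $n\ge0$ with
\[
\bigl|[w]-(1+[h])[s]\bigr|\le\beta^{-n-1}.
\]
Then the truncation of $h$ to its first $n$ positions is sparse.
On these positions, $s$ agrees with $h$, and $w$ agrees with $h+h*h$.
\end{lemma}

\begin{proof}
We use induction on $n$, where the case $n=0$ is trivial.
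Let $n\ge1$, so the conclusion holds for $n-1$, and let $h'$ be the truncation of $h$ to $n$ positions.

Whenever $4m-2<n$, the induction hypothesis and Lemma~\ref{lem:square} show that the first entry of $\tau_m$ is the content of node~$m$.
This covers the parents of all nodes stored in~$h'$.
Following the tree downwards with (W1), we see that $h'$ has $\#$ only at powers of two, and letters of $\Gamma$ only at nodes with two binary ones.
So $h'$ is sparse.

Let $e=w-h$ and $e'=h'*h'$.
Both are digit sequences vanishing at odd positions, and $e'$ agrees with $h*h$ up to position~$n$.
We have
\begin{align*}
[w]-(1+[h])[s]={}&([e]-[e'])-([s]-[h])\\
&-[h]([s]-[h])-([h]^2-[h']^2).
\end{align*}
Multiply this identity by $\beta^n$.
The left side then has absolute value at most~$\eta$.
By the induction hypothesis, the first two differences on the right are within $\eta$ of $e_n-e'_n$ and $s_n-h_n$, respectively.
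The last two terms have absolute value at most $D\eta=1/16$ and $2\eta^2\le\eta$.
Hence, the integers $e_n-e'_n$ and $s_n-h_n$ differ by at most $4\eta+1/16<1$, so they are equal.
The first vanishes if $n$ is odd and the second if $n$ is even.
Thus, both vanish. \qed
\end{proof}

\begin{lemma}\label{lem:lines}
The line of slope $\theta$ through the origin meets both $A$ and $B$ if and only if $\theta\in\Theta$.
\end{lemma}

\begin{proof}
The line meets both sets if and only if $\theta=[s]$ and $[w]=(1+[w^\circ])[s]$ for some $s\in V$ and $w\in W$.
For a tableau~$h$, take $s=h$ and $w=h+h*h$.
Conversely, Lemma~\ref{lem:digits} applies for all $n$, so $s$ is sparse and $s+s*s=w\in W$.
Hence, $s$ is a tableau. \qed
\end{proof}

Our first reduction forces the graph of the controller to follow such a line.

\begin{theorem}\label{thm:scalar}
The synthesis problem is undecidable for $d=1$ and $S=[0,1]$.
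This holds even for Lipschitz plants that are given together with a safe $\omega$-regular Lipschitz controller.
\end{theorem}

\begin{proof}
We build two walls in the $(x,u)$-plane whose only openings are $A$ and $\frac32B$, and repeat them at every scale.

Suppose $w,w'\in W$ first differ at position~$n$.
Then $|[w]-[w']|\ge\beta^{-n}/2$ and $|[w^\circ]-[w'^\circ]|\le2D\beta^{-n}$.
Hence, the $4D$-Lipschitz function
\[
\phi(u)=\min\Bigl\{\eta,\ \min_{w\in W}\bigl([w^\circ]+4D\,|u-[w]|\bigr)\Bigr\}
\]
satisfies $\phi([w])=[w^\circ]$, i.e., $A$ lies on the curve $x=1+\phi(u)$.
For $p=(x,u)$, let $\pi(p)$ be the maximum of $0$ and the two numbers
\begin{align*}
&\min\{\tfrac18,\dist(p,A)\}-2\,|x-1-\phi(u)|,\\
&\min\{\tfrac18,\dist(p,\tfrac32B)\}-2\,|x-\tfrac32|.
\end{align*}
The function $\pi$ is Lipschitz and vanishes unless $x\in[\frac78,\frac98]\cup[\frac{11}8,\frac{13}8]$.

Consider a line $u=\theta x$ with $0\le\theta\le\eta$.
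The function $x\mapsto x-1-\phi(\theta x)$ increases at rate at least $1-4D\eta=3/4$.
So the line crosses the curve in exactly one point $p_0=(x_0,\theta x_0)$.
If $p_0\notin A$, then $\pi(p_0)>0$.
If $p_0\in A$, then every $p=(x,\theta x)$ satisfies
\[
2\,|x-1-\phi(\theta x)|\ge|x-x_0|\ge\dist(p,A),
\]
so the first of the two numbers is never positive on the line.
The same argument applies to $\frac32B$ and the second number.
By Lemma~\ref{lem:lines}, $\pi$ vanishes on the line if and only if $\theta\in\Theta$.

Now define the plant
\[
P(x,u)=-\max\Bigl\{-u,\ u-\eta x,\ \sup_{k\in\Z}2^{-k}\pi(2^kx,2^ku)\Bigr\}.
\]
At each point, at most one term of the supremum is nonzero, and all terms have the same Lipschitz constant.
So $P$ is Lipschitz, and it is $\omega$-regular by Proposition~\ref{prop:closure}.
We have $P(x,u)\in S$ if and only if $0\le u\le\eta x$ and $\pi(2^kx,2^ku)=0$ for all~$k$.

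Thus, $x\mapsto\theta x$ is safe for every $\theta\in\Theta$.
Conversely, let $N$ be a safe real DNN.
Then $N(0)=0$, so $N(x)=\theta x$ on some interval $[0,\varepsilon]$ with $\varepsilon>0$, where $0\le\theta\le\eta$.
Taking $k$ large shows that $\pi$ vanishes on the line of slope~$\theta$, so $\theta\in\Theta$.
If $N$ has rational weights, then $\theta$ is rational.
Therefore, a safe DNN exists if and only if $\Theta$ contains a rational number, i.e., if and only if $\mach$ has an accepting run.
This is undecidable.

It remains to provide a safe controller~$\kappa$.
Compute rational points of $A$ and~$B$, and let $\theta_A,\theta_B\in[0,\eta]$ be the slopes of the lines joining them to the origin.
Let $\kappa(x)=\theta_Ax$ on $[\frac78,\frac98]$ and $\kappa(x)=\theta_Bx$ on $[\frac{11}8,\frac{13}8]$.
Extend $\kappa$ by $\kappa(2x)=2\kappa(x)$, interpolate linearly in the gaps, and let $\kappa(x)=0$ for $x\le0$.
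This controller is Lipschitz and $\omega$-regular.
It is safe because it passes each wall along a line through an opening. \qed
\end{proof}

The proof also applies when the controller must be a single linear neuron.
Moreover, safety may depend on weights that no algorithm can approximate.

\begin{corollary}
There is an $\omega$-regular Lipschitz plant with $d=1$ that has a safe controller $x\mapsto\theta x$ for $S=[0,1]$, but no safe real DNN with computable weights.
\end{corollary}

\begin{proof}
Fix a decidable infinite binary tree without a computable infinite path~\cite{Kleene52}.
Let $\mach$ guess a path, get stuck when it leaves the tree, and never accept.
Then tableaux exist, but none is computable.
A digit sequence can be computed from its value, so $\Theta$ contains no computable number.
However, the slopes of a real DNN are integer polynomials in its weights. \qed
\end{proof}

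The plant in Theorem~\ref{thm:scalar} depends on the control input in a complicated way.
With a second state variable, the simplest dependence suffices.

\begin{theorem}\label{thm:additive}
The synthesis problem is undecidable for $d=2$, $S=[0,1]^2$, and Lipschitz plants $P(x,u)=f(x)+ub$ with $b\in\mathbb{Q}_{>0}^2$.
This holds even if a safe $\omega$-regular Lipschitz controller is given, and also if real weights are allowed.
\end{theorem}

\begin{proof}
Let $\mach$ be deterministic and without accepting states.
Then $\Theta=\emptyset$ if and only if $\mach$ halts.
We bound the controller from below on $\widehat A$ and from above on~$\widehat B$.
On the lines meeting both sets, these bounds will determine a DNN near the origin, and the resulting values will not fit any piecewise-affine function.

\paragraph{The bounds.}
For digit sequences $w$ and $s$, let
\[
\chi(w)=[\partial w]+[\partial w^\circ],\qquad\psi(s)=2[\partial s].
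\]
Both functions have values in $[0,\frac18]$, and they change by at most $\beta^{-n}/8$ if we alter the argument only after position~$n$.
For sparse $h$, Lemma~\ref{lem:square} yields
\begin{equation}\label{eq:exact}
\chi(h+h*h)=2[\partial h]+2[h][\partial h]=(1+[h])\,\psi(h).
\end{equation}
We claim that all $w\in W$ and $s\in V$ satisfy
\begin{equation}\label{eq:approx}
\bigl|\chi(w)-(1+[w^\circ])\,\psi(s)\bigr|\le\beta^2\varepsilon,
\quad\text{where }\varepsilon=\bigl|[w]-(1+[w^\circ])[s]\bigr|.
\end{equation}
This is clear if $\varepsilon>1/\beta$.
Suppose $\varepsilon\le\beta^{-n-1}$ with $n\ge0$.
By Lemma~\ref{lem:digits}, there is a sparse $h$ such that $s$ and $w$ agree with $h$ and $h+h*h$, respectively, on the first $n$ positions.
By~\eqref{eq:exact}, the left side of~\eqref{eq:approx} is then at most $\beta^{-n}$.
The claim follows by taking $n$ maximal, or by letting $n\to\infty$ if $\varepsilon=0$.

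Let $\Lambda=2\beta^2+2$, and consider the $\omega$-regular subsets of $\R^2\times\R$
\[
X=\{((1+[w^\circ],[w]),\chi(w))\mid w\in W\},\quad
Y=\{((1,[s]),\psi(s))\mid s\in V\}.
\]
Our bounds are
\[
g_-(x)=\sup_{(p,y)\in\widehat X}\bigl(y-\Lambda\|x-p\|\bigr),\qquad
g_+(x)=\inf_{(p,y)\in\widehat Y}\bigl(y+\Lambda\|x-p\|\bigr).
\]
To compare them, we use the function
\[
\Phi(x_1,x_2)=\inf_{s\in V}\bigl(x_1\psi(s)+\beta^2\,|x_2-x_1[s]|\bigr),
\]
which need not be $\omega$-regular.
It is $(\Lambda-1)$-Lipschitz and homogeneous, meaning that $\Phi(tx)=t\Phi(x)$ for $t>0$.
By~\eqref{eq:approx}, we have $y\le\Phi(p)$ for $(p,y)\in\widehat X$.
By definition, $y\ge\Phi(p)$ for $(p,y)\in\widehat Y$.
It follows that
\begin{equation}\label{eq:sandwich}
g_-(x)+\dist(x,\widehat A)\le\Phi(x)\le g_+(x)-\dist(x,\widehat B).
\end{equation}
In particular, $g_-$ and $g_+$ are finite.
They are $\Lambda$-Lipschitz and $\omega$-regular.
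They also satisfy $g_\pm(2x)=2g_\pm(x)$, so they vanish at the origin.

\paragraph{The plant.}
Let
\[
P(x,u)=\Bigl(\frac{u-g_-(x)}{2\Lambda},\ 1+\frac{u-g_+(x)}{2\Lambda}\Bigr).
\]
On $S$, we have $0\le g_+-g_-\le2\Lambda$.
Hence, $\kappa$ is safe if and only if $g_-\le\kappa\le g_+$ on~$S$.
In particular, $g_-$ is safe.

\paragraph{If $\mach$ halts, then there is a safe DNN.}
For $x$ on the segment $E$ from $(1,0)$ to $(0,1)$, let
\[
G_-(x)=\max_{1\le t\le2}g_-(tx)/t,\qquad G_+(x)=\min_{1\le t\le2}g_+(tx)/t .
\]
These functions are continuous, and $G_-\le\Phi\le G_+$.
By Lemma~\ref{lem:lines}, the ray through $x$ misses $A$ or~$B$.
The sets $\widehat A\cup\{0\}$ and $\widehat B\cup\{0\}$ are closed, so \eqref{eq:sandwich} gives $G_-(x)<G_+(x)$.
As $E$ is compact, some continuous piecewise-affine function with rational coefficients lies between $G_-$ and~$G_+$.
Its homogeneous extension to the nonnegative quadrant has the form
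\[
N(x)=c_0(x_1+x_2)+\sum_ic_i\relu\bigl(x_2-t_i(x_1+x_2)\bigr),
\]
which is a DNN.
Since $g_\pm(2x)=2g_\pm(x)$, it satisfies $g_-\le N\le g_+$ on~$S$.

\paragraph{If $\mach$ runs forever, then no real DNN is safe.}
Suppose $N$ is safe.
Then $N(0)=0$, so $N$ agrees near the origin with a homogeneous piecewise-linear function~$N_0$.
Let $h$ be a tableau and $\theta=[h]$.
By~\eqref{eq:exact}, the set $X$ contains $(1+\theta)\cdot((1,\theta),\psi(h))$, while $Y$ contains $((1,\theta),\psi(h))$.
Scaling both by a small power of two and using $g_-\le N\le g_+$, we obtain
\[
N_0(1,[h])=\psi(h)\qquad\text{for every tableau }h.
\]
Because of the tags, $\Theta$ is infinite.
So we can choose $h$ such that $t\mapsto N_0(1,t)$ is affine near $[h]$.
Vary the tag of one letter stored at a sufficiently late position.
The three resulting tableaux $h'$ must give collinear points $([h'],\psi(h'))$.
But up to an invertible affine map, these are the points $(32^j,j\,32^j)$ for three distinct~$j$.
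They lie on the strictly convex curve $t\mapsto t\log_{32}t$, a contradiction. \qed
\end{proof}

For the machines in this proof, the plant of Theorem~\ref{thm:scalar} has a safe real DNN if and only if $\mach$ does \emph{not} halt.
Together, the two reductions give the following.

\begin{corollary}
The synthesis problem is complete for the semi-decidable problems.
With real weights, neither the problem nor its complement is semi-decidable.
\end{corollary}

Both plants leave the controller no slack at the origin.
On an unbounded domain, Lemma~\ref{lem:lines} also yields undecidability with a fixed margin.

\begin{corollary}
Given an $\omega$-regular Lipschitz function $f\colon\R^2\to[-1,1]$, no algorithm can distinguish the case that some DNN $N$ has $\sup|N-f|\le\frac12$ from the case that every real DNN $N$ has $\sup|N-f|\ge1$.
\end{corollary}

\begin{proof}
Let $A'=\bigcup_{k\ge3}2^kA$, $B'=\bigcup_{k\ge3}2^k\cdot\frac32B$, and
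\[
f(x)=\relu(1-\dist(x,B'))-\relu(1-\dist(x,A')).
\]
The closed $1$-neighborhoods of the sets in these unions have pairwise disjoint projections to the first axis.
If $\Theta\ne\emptyset$, then $f$ takes both values $1$ and $-1$ arbitrarily far out on one ray.
A real DNN is eventually affine on this ray, so its error is at least~$1$.

If $\Theta=\emptyset$, then the slopes of $A$ and of $B$ form disjoint compact sets.
So there is a homogeneous DNN $H$ with $H(x)=-x_1$ on $A'$ and $H(x)=x_1$ on~$B'$.
As $H$ is Lipschitz, outside a bounded set we have $H\ge\frac12$ wherever $f>0$ and $H\le-\frac12$ wherever $f<0$.
Adding a piecewise-affine function of $x_1$ achieves the same on the finitely many remaining neighborhoods.
Clipping the result to $[-\frac12,\frac12]$ gives a DNN with error at most~$\frac12$. \qed
\end{proof}

\section{Decidability}\label{sec:dec}

We now show that the second state variable in Theorem~\ref{thm:additive} is necessary.
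The decision procedure covers a larger class than the additive plants.

\begin{definition}[Monotone plant]
A plant $P\colon\R^{d+1}\to\R^d$ is \emph{monotone} if, for every $x$, each component of $u\mapsto P(x,u)$ is continuous and nondecreasing.
\end{definition}

Continuity in $x$ is not required.
For $d=1$, a safe DNN has to pass between a lower and an upper obstacle.
These may touch in uncountably many points, and each such point needs suitable slopes.
We cannot quantify over slopes in Proposition~\ref{prop:closure}, so we compute finitely many candidates instead.

\begin{proposition}[\cite{Leroux08}]\label{prop:hull}
The closed convex hull of a bounded $\omega$-regular set is a rational polytope, which can be computed from the automaton.\footnote{The bounded case has a short proof. Rescale the set into the unit cube, and remove all states without accepting runs from an automaton for the fractional digits. Maximizing a linear function over the closure is then a discounted optimization problem on a finite graph. Its optimum is attained on one of the finitely many simple lassos.}
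\end{proposition}

\begin{theorem}\label{thm:dec}
The synthesis problem is decidable for monotone plants with $d=1$.
If such a plant has a safe real DNN, then it has a safe DNN.
\end{theorem}

\begin{proof}
Assume $S\ne\emptyset$.
Let $L$ and $U$ be the closures of the sets of all $(x,u)\in S\times\R$ with $P(x,u)<\min S$ and with $P(x,u)>\max S$, respectively.
A real DNN~$N$ is a \emph{separator} if $u\le N(x)$ for all $(x,u)\in L$ and $u\ge N(x)$ for all $(x,u)\in U$.
A safe $N$ is a separator because $P$ is monotone and $N$ is continuous.
Conversely, if $P(x,N(x))<\min S$ for some $x\in S$, then $(x,N(x)+\varepsilon)\in L$ for small $\varepsilon>0$, and symmetrically for~$U$.
So the separators are exactly the safe real DNNs.

We first check two necessary first-order conditions.
If $(x,u)\in L$ and $(x,u')\in U$, then $u\le u'$ must hold.
Also, there must be a number $C>0$ with $u\le C$ on~$L$ and $u\ge-C$ on~$U$.
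If both conditions hold, we compute an integer~$C$ of this kind and intersect $L$ and $U$ with the strip $|u|\le C$.
This preserves the answer, since a separator of the new sets can be clipped to $[-C,C]$.
After a rational rescaling and translation, $L$ and $U$ are compact subsets of $[0,1]^2$.

\paragraph{A local condition.}
Call $p\in L\cap U$ a \emph{contact point}.
A slope $t$ \emph{fits on the right} of~$p$ if all $q$ sufficiently close to $p$ with $q_1>p_1$ satisfy
\[
q\in L\Rightarrow q_2-p_2\le t(q_1-p_1),\qquad
q\in U\Rightarrow q_2-p_2\ge t(q_1-p_1).
\]
Fitting on the left is defined in the same way, with $q_1<p_1$.
A separator passes through every contact point, and its one-sided slopes fit there.

Conversely, suppose that rational slopes fit on both sides of every contact point.
We show that some DNN is a separator.
Let $x\in[0,1]$.
If no contact point has first coordinate~$x$, then a constant separates $L$ and $U$ near~$x$, by compactness.
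Otherwise, there is exactly one such point~$p$, and we take the two rays from $p$ with fitting rational slopes.
They separate within an open neighborhood of~$p$.
By compactness, the points of $L$ outside this neighborhood with first coordinate close to~$x$ lie below $p$ by a fixed margin, and symmetrically for~$U$.
So the rays separate on an open interval around~$x$.

Finitely many of these intervals cover $[0,1]$.
Where two of them overlap, every function between the two local separators also separates.
So we can switch from one to the next, either at a common point or along a steep segment of rational slope.
This gives a separator with finitely many pieces, all of rational slope.
Fix its sequence of slopes.
The tuples of breakpoints and intercepts that yield a separator with these slopes form a nonempty $\omega$-regular set.
By Proposition~\ref{prop:closure}, this set contains a rational tuple, which defines a DNN.

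By symmetry, it remains to decide whether some slope fits on the right of every contact point, and to show that rational slopes then suffice.

\paragraph{A finite graph.}
Let $Q=[-1,2]^2$.
We build a graph whose vertices, called \emph{views}, are pairs of subsets of~$Q$.
The root is $(L,U)$.
For each $e\in\{0,1\}^2$, a view $(L',U')$ has an edge labeled $e$ to
\[
\bigl((2L'-e)\cap Q,\ (2U'-e)\cap Q\bigr).
\]
Since $Q\subseteq2Q-e$, the path $e_1\cdots e_n$ from the root ends in
\[
\bigl((2^nL-z)\cap Q,\ (2^nU-z)\cap Q\bigr),\qquad z=\textstyle\sum_i2^{n-i}e_i .
\]
The rescaled part of $L$ in a dyadic square is determined by the set of states that the automaton for $L$ reaches on the address of that square, and likewise for~$U$.
A view is assembled from at most nine such squares.
Hence, there are finitely many views, and we can compute the graph because equality of views is decidable.

Delete all views with $L'\cap U'\cap[0,1]^2=\emptyset$, and keep the part that is still reachable from the root.
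The \emph{point} of an infinite path $e_1e_2\cdots$ is $\sum_i2^{-i}e_i$.
As $L\cap U$ is closed, the points of the infinite paths from the root are exactly the contact points.

Let $K$ be a strongly connected component with at least one edge.
Let $\Delta_L$ consist of all vectors $q'-p'$ with positive first coordinate, where $(L',U')$ is a view in~$K$, $q'\in L'$, and $p'$ is the point of an infinite path from this view inside~$K$.
Define $\Delta_U$ in the same way with $q'\in U'$, and let
\[
T_K=\{t\in\R\mid \delta_2\le t\delta_1\text{ for all }\delta\in\Delta_L\text{ and }\delta_2\ge t\delta_1\text{ for all }\delta\in\Delta_U\}.
\]
The sets $\Delta_L$ and $\Delta_U$ are bounded and $\omega$-regular.
It suffices to impose the inequalities at the vertices of their closed convex hulls.
By Proposition~\ref{prop:hull}, we can therefore decide whether $T_K$ is nonempty, and if so, it contains a rational number.

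\paragraph{The criterion.}
We claim that some slope fits on the right of every contact point if and only if $T_K\ne\emptyset$ for all~$K$.

Suppose that all $T_K$ are nonempty, and let $p$ be a contact point.
After some number $n$ of steps, a path of~$p$ stays in a component~$K$.
Every $q\in L$ with $q_1>p_1$ and $\|q-p\|\le2^{-n}$ then satisfies $2^n(q-p)\in\Delta_L$, and likewise for~$U$.
So every $t\in T_K$ fits, including a rational one.

Conversely, fix $K$.
Choose a path from the root that enters $K$ and then traverses every finite path of $K$ infinitely often.
Let $p$ be its point, and let $t$ fit on the right of~$p$.
Consider $\delta=q'-p'\in\Delta_L$, arising from a view~$v$ and an infinite path~$\rho$.
For each~$j$, there is an $n_j\ge j$ such that the chosen path is in $v$ after $n_j$ steps and continues with the first $j$ edges of~$\rho$.
Let $z_j$ be the vector $z$ after these $n_j$ steps.
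Then $p^{(j)}=2^{n_j}p-z_j$ tends to~$p'$.
The points $q^{(j)}=2^{-n_j}(q'+z_j)$ belong to~$L$ and satisfy
\[
q^{(j)}-p=2^{-n_j}\bigl(q'-p^{(j)}\bigr).
\]
So they tend to~$p$, and they lie to its right for large~$j$.
We apply the inequality for~$t$ to $q^{(j)}$, multiply by $2^{n_j}$, and pass to the limit to obtain $\delta_2\le t\delta_1$.
The argument for $\Delta_U$ is symmetric, so $t\in T_K$. \qed
\end{proof}

On a positive instance, a safe DNN can be found by enumeration.
Replacing $u$ by $-u$ if necessary, we obtain the exact threshold for additive plants.
For $d>2$, the lower bound follows by adding state variables that the plant ignores and sets to zero.

\begin{corollary}
For $\omega$-regular plants of the form $f(x)+ub$, the synthesis problem is decidable if $d=1$ and undecidable for every fixed $d\ge2$.
\end{corollary}

\section{Conclusion}

We asked whether one can decide if some ReLU network keeps a polytope invariant under an $\omega$-regular plant.
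The answer is negative, although each candidate network can be verified, and it remains negative when a safe Lipschitz controller is known.
One state variable suffices for general plants and two suffice for additive plants, with rational as well as with real weights.
For monotone plants with one state variable and one control input, finitely many slopes are enough, and this yields a decision procedure.

\end{document}
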